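\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Csh}{\mathsf{C}_{\mathsf{Sh}}}
\newcommand{\Ci}{\mathsf{C}_{\mathsf{I}}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{On Simulating Two-State Protocols at Shannon Capacity in a Single Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben-Yishai, Kim, Oshman and Shayevitz showed that the interactive capacity of two-state protocols, with alternating speakers and a public state update rule, equals the Shannon capacity of the underlying binary-input memoryless channel. This paper gives a simpler proof. The protocol is cut into a few long blocks, which are simulated together in a single pass, with no preliminary exchange and no state lookahead. The same scheme proves their second theorem, which covers almost all protocols with any fixed number of states, provided that the update rule is coinciding and the transmission functions are taken from a useful set.
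\end{abstract}

\section{Introduction}
When Alice has a long message for Bob, she can protect all of it by one block code, and thereby approach the \emph{Shannon capacity} of the noisy channel between them. In \emph{interactive communication} there may be no long message to encode. In a game of twenty questions, for instance, each question is chosen after the previous answer is heard, and one misheard answer spoils the rest of the game. Schulman \cite{Schulman} showed that such conversations can still be simulated reliably at a positive rate. The best possible rate, the \emph{interactive capacity}, is not known in general.

Ben-Yishai, Kim, Oshman and Shayevitz \cite{BKOS} studied conversations in which the parties take turns sending single bits, and remember the past only through a finite state with a public update rule. For binary-input memoryless channels, they proved that the interactive capacity of two-state protocols is the Shannon capacity. For any fixed number of states, they proved the same for almost all protocols satisfying two conditions, recalled in Section~\ref{sec:many}.

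In this work we derive both theorems from one short lemma. Following \cite{BKOS}, we write the $n$ steps of the protocol in a table, run each row from all of its possible initial states, and transmit column by column. With two states, every step costs one bit, except for the step at which the two runs of a row merge. The proofs in \cite{BKOS} use a square table, and locate merging steps in a preliminary exchange. Our observation is that this is unnecessary if the table has far fewer rows than columns. The runs of a row merge at most once, so almost no column contains an exception. A speaker who meets one can therefore afford to disclose all of her functions in that column.

Sections~\ref{sec:problem} and~\ref{sec:finite} set up the problem and review the earlier proofs. Section~\ref{sec:scheme} gives the coding scheme, which is applied to two states in Section~\ref{sec:two} and to more states in Section~\ref{sec:many}. Section~\ref{sec:conclusion} closes with some remarks.

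\section{The Interactive Simulation Problem\label{sec:problem}}
A \emph{protocol} of length $n$ generates a \emph{transcript} $\tau_1,\dots,\tau_n\in\{0,1\}$. Alice speaks at odd times and Bob at even times. Each bit is obtained from the earlier ones by a function that only its speaker knows.

The parties are connected in each direction by a memoryless channel $P_{Y|X}$ with binary input, arbitrary output alphabet, and Shannon capacity $\Csh>0$. A \emph{coding scheme} makes $N$ channel uses in total, each assigned to one of the parties in advance. Every channel input is a function of what its sender knows about the protocol and of the outputs she has received so far. The scheme errs unless both parties finally output the transcript.

Let $\bs{\Pi}=\{\Pi_n\}$, where $\Pi_n$ is a family of protocols of length $n$. A rate $R>0$ is \emph{achievable} for $\bs\Pi$ if there are schemes with $N\le n/R$ for all large $n$, whose largest error probability over $\Pi_n$ tends to zero. The interactive capacity $\Ci(\bs\Pi)$ is the supremum of the achievable rates.

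We use the one-way coding theorem in its usual exponential form \cite[Sec.~5.6]{Gallager}: for every $0<R'<\Csh$ there is $c>0$ such that, for all large $b$, some code of length $\lceil b/R'\rceil$ conveys $b$ bits with maximal error probability at most $e^{-cb}$. (An infinite output alphabet is first quantized to a finite one, keeping the capacity above $R'$.) The upper bounds come from the following routine application of Fano's inequality, proved in Appendix~\ref{app:converse}.

\begin{lemma}\label{lem:converse}
Suppose that, for each party, $\Pi_n$ contains $2^{n/2-o(n)}$ protocols that differ only in that party's functions and have distinct transcripts. Then $\Ci(\bs\Pi)\le\Csh$.
\end{lemma}

\subsection{Background}
For general protocols, Kol and Raz \cite{KolRaz} and Haeupler \cite{Haeupler} studied the interactive capacity in the limit of small noise, and an explicit lower bound for binary memoryless symmetric channels was given in \cite{LowerBound}. Ben-Yishai, Shayevitz and Kim \cite{FirstOrder,Markovian} reached the Shannon capacity for protocols that remember only the last bit, using column-by-column or \emph{vertical} simulation.

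The closest work is \cite{BKOS}, whose Section~V contains two arguments for two states. In the first, the parties exchange the position of the last merging step in each row, then exchange parities of the subsequent state flips, and chain these data to find the initial state of every row. Only then does the simulation start. The second is given in outline. The parties exchange the position of the first merging step in each row, and then run the row from both initial states. This relies on there being just two non-merging functions, which is checked by sorting twelve update rules into three types. For more states, Section~VII of \cite{BKOS} discloses all functions in a set of columns fixed in advance, and shows that for most protocols all runs merge there.

From these papers we take vertical simulation, the use of all initial states, the count of non-merging functions, and the idea that random runs merge quickly. We add the unbalanced table, with the disclosed columns chosen on the fly. No result of these papers is assumed. Tracking a shrinking set of possible states is also familiar from the parallel evaluation of automata \cite{MMS}, and Section~\ref{sec:many} uses \v{C}ern\'y's pairwise construction of a synchronizing word \cite{Cerny,Volkov}.

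\section{Finite-State Protocols\label{sec:finite}}
We work in the model of \cite{BKOS}, with a fixed number of states $M\ge2$.

\begin{definition}
An $M$-state protocol has a state space $S=\{0,\dots,M-1\}$, an initial state $s_0\in S$ and a state-advance function $\eta:S\times\{0,1\}\to S$, all known to both parties. At each time $i$ it has a transmission function $\psi_i:S\to\{0,1\}$, known only to the speaker. Its transcript and states are given by
\begin{equation}\label{eq:run}
\tau_i=\psi_i(s_{i-1}),\qquad s_i=\eta(s_{i-1},\tau_i),\qquad 1\le i\le n.
\end{equation}
The sequence of families of all such protocols is denoted by $\bs\Phi_M$.
\end{definition}

We say that a function $\psi:S\to\{0,1\}$ \emph{moves} the state $s$ to $\eta(s,\psi(s))$.

\section{The Coding Scheme\label{sec:scheme}}
\subsection{Candidate States}
Let $k=\lfloor n^{1/3}\rfloor$, and let $m$ be the least even integer with $km\ge n$. Write the times $1,\dots,n$ row by row in a table with $k$ rows and $m$ columns. Since $m$ is even, the columns belong alternately to Alice and Bob. The last few cells may be empty, and zeros will be sent for them.

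To each time $i$ we attach a set $L_i$ of \emph{candidates} for $s_{i-1}$. If $i$ begins a row, $L_i$ consists of all states that can be reached from $s_0$ by feeding $i-1$ arbitrary bits to $\eta$. Otherwise,
\begin{equation}\label{eq:candidates}
L_i=\{\eta(s,\psi_{i-1}(s)) : s\in L_{i-1}\}.
\end{equation}
Thus $s_{i-1}\in L_i$ for every $i$, and $|L_i|$ never increases along a row.

\begin{definition}
Fix two public \emph{default} functions $f_0,f_1:S\to\{0,1\}$, which may depend on $\eta$. A time $i$ is \emph{exceptional} if $|L_i|>1$ and $\psi_i\notin\{f_0,f_1\}$.
\end{definition}

\subsection{Simulation in a Single Pass}
\begin{lemma}\label{lem:main}
If every protocol in $\Pi_n$ is an $M$-state protocol with at most $\sqrt n$ exceptional times, then $\Ci(\bs\Pi)\ge\Csh$.
\end{lemma}

\begin{proof}
The parties take turns, Alice first, sending packets made of a flag bit and $k$ data bits. Assume for now that the packets arrive intact. The columns are treated from left to right, and the owner of a column reveals the restriction of $\psi_i$ to $L_i$ for every time $i$ in it. The sets in the first column are public, so by \eqref{eq:candidates} both parties know the sets in each column when they reach it. The owner proceeds as follows (see Table~\ref{tab:scheme}):
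\begin{enumerate}
\item If the column has no exceptional time, she sends one packet with flag $0$. Its bit for time $i$ is $\psi_i(s)$ if $L_i=\{s\}$, and otherwise is an index $b$ with $\psi_i=f_b$.
\item If it has one, she sends the truth tables of all her functions in the column, in $M$ packets with flag $1$. Her counterpart fills the $M-1$ turns between them with zeros.
\end{enumerate}
In both cases the next turn falls to the owner of the next column. After the last column, both parties compute the transcript from \eqref{eq:run}, which they can do because $s_{i-1}\in L_i$.

The second case occurs at most $\sqrt n$ times. Appending zero packets, we may therefore fix the number of packets at $r=m+2M\lfloor\sqrt n\rfloor$, and they carry
\[
r(k+1)=n+O(n^{5/6})
\]
bits in all. Given $R<R'<\Csh$, send each packet using the one-way code of rate $R'$. The order of speakers is then fixed in advance, and $N=(1+o(1))n/R'\le n/R$ for large $n$. A given packet is the first to be decoded wrongly with probability at most $e^{-ck}$. Hence, whatever the parties do after a decoding error, the scheme errs with probability at most $re^{-ck}\to0$.
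\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{|c||c|c|c|c|c|c|c|c|c|c|}
\hline
row 1 & 1&1&1&1&1&1&1&1&1&1\\ \hline
row 2 & 2&2&$2^*$&1&1&1&1&1&1&1\\ \hline
row 3 & 2&2&2&2&2&2&2&$2^*$&1&1\\ \hline\hline
owner & A&B&A&B&A&B&A&B&A&B\\ \hline
packets & 1&1&3&1&1&1&1&3&1&1\\ \hline
\end{tabular}
\vspace{2mm}
\caption{The sizes $|L_i|$ for a two-state protocol, with exceptional times starred\label{tab:scheme}}
\end{table}

\section{Reaching Shannon Capacity with Two States\label{sec:two}}
We can now prove the main result, which is Theorem~1 of \cite{BKOS}.

\begin{theorem}\label{thm:two}
For every binary-input memoryless channel with $\Csh>0$,
\[
\Ci(\bs\Phi_2)=\Csh.
\]
\end{theorem}

\begin{proof}
If $\eta$ ignores its bit argument, then every $L_i$ is a singleton and no time is exceptional. Otherwise, $\eta(a,0)\ne\eta(a,1)$ for some state $a$. Call $\psi$ \emph{merging} if
\[
\eta(0,\psi(0))=\eta(1,\psi(1)).
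\]
Flipping $\psi(a)$ flips exactly one side of this equation, so exactly two of the four functions $\psi$ are not merging. Take these two as the defaults. The function at an exceptional time is then merging, and leaves a single candidate for the rest of its row. Hence there are at most $k\le\sqrt n$ exceptional times, and Lemma~\ref{lem:main} gives $\Ci(\bs\Phi_2)\ge\Csh$.

The reverse inequality is Lemma~\ref{lem:converse}, applied to protocols with constant transmission functions.
\end{proof}

\section{Reaching Shannon Capacity with More States\label{sec:many}}
Theorem~2 of \cite{BKOS} assumes the following two conditions.

\begin{definition}
The function $\eta$ is \emph{coinciding} if there is a $K$ such that any two distinct states can be led to a common state by feeding $\eta$ two strings of $K$ bits, one string for each state.
\end{definition}

\begin{definition}
A set $\F$ of functions $S\to\{0,1\}$ is \emph{useful} if, for all distinct states $s,s'$ and all bits $t,t'$, some $f\in\F$ has $f(s)=t$ and $f(s')=t'$.
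\end{definition}

\begin{theorem}\label{thm:many}
Fix $M\ge2$ and a useful set $\F$. Let $\Pi_n$ consist of the $M$-state protocols of length $n$ with a coinciding $\eta$ and with all $\psi_i\in\F$. There is a sequence $\bs G=\{G_n\}$, with $G_n\subseteq\Pi_n$ and $|G_n|/|\Pi_n|\to1$, such that
\[
\Ci(\bs G)=\Csh
\]
for every binary-input memoryless channel with $\Csh>0$. The same holds if $\Pi_n$ is restricted to one coinciding $\eta$ and one initial state.
\end{theorem}

\begin{proof}
Choose any defaults, and let $G_n$ consist of the protocols in $\Pi_n$ with at most $\sqrt n$ exceptional times. Lemma~\ref{lem:main} gives $\Ci(\bs G)\ge\Csh$. There are finitely many pairs $(\eta,s_0)$, so we may fix one of them when proving the density and the upper bound.

Any two states can be moved to a common state by $K$ functions from $\F$. Indeed, take the two strings given by coincidence. While the two current states differ, usefulness provides a function that outputs the next bit of each string, and once they agree, any function keeps them together. Doing this at most $M-1$ times, each time for two states in the current image of $S$, gives a sequence $w\in\F^{\ell}$ that moves all of $S$ to one state. Its length $\ell$ does not depend on $n$. After $w$ has occurred in a row, that row has no further exceptional times.

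Draw the $\psi_i$ independently and uniformly from $\F$, and cut each row into pieces of length $\ell$. The complete pieces equal $w$ independently, each with probability $|\F|^{-\ell}$. By the mean of the geometric distribution, the expected number of exceptional times in a row is at most $\ell|\F|^{\ell}$. Markov's inequality now gives
\[
1-\frac{|G_n|}{|\Pi_n|}\le\frac{k\ell|\F|^{\ell}}{\sqrt n}=O(n^{-1/6}).
\]

For the upper bound, let $n$ be large and begin every row with $w$. Such protocols have at most $k\ell\le\sqrt n$ exceptional times, so they lie in $G_n$. Fix the remaining functions of either party. The other party has at least $\lfloor n/2\rfloor-k\ell$ times left, and at each of them usefulness allows either output bit, whatever the current state. Choosing these bits in order yields $2^{n/2-o(n)}$ distinct transcripts, and Lemma~\ref{lem:converse} applies.
\end{proof}

\section{Concluding Remarks\label{sec:conclusion}}
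Both capacity theorems of \cite{BKOS} were obtained from one scheme by counting exceptional times. A row has at most one for two states, and a bounded number on average in the setting of Theorem~\ref{thm:many}. The simplification affects only lower-order terms, which do not appear in either theorem. Before channel coding, our scheme adds $O(n^{5/6})$ bits, where the two-state lookahead of \cite{BKOS} adds $O(\sqrt n\log n)$. Our bounds on the error probability, and on the fraction of protocols excluded in Theorem~\ref{thm:many}, also decay more slowly than theirs. The argument does not decide whether all protocols with three or more states can be simulated at the Shannon capacity.

\appendices
\section{Proof of Lemma~\ref{lem:converse}\label{app:converse}}
\begin{proof}
This is the standard argument that feedback does not increase capacity \cite{Shannon}. Consider a scheme with error probability at most $\varepsilon$ on $\Pi_n$, which assigns $N_A$ channel uses to Alice and $N_B$ to Bob. Let $U$ be uniform over the $J=2^{n/2-o(n)}$ protocols that differ only in Alice's functions. Denote her channel inputs by $X_j$ and the corresponding outputs by $Y_j$. Bob's initial knowledge does not depend on $U$, and the transcript determines $U$. Hence Fano's inequality and the chain rule give
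\[
(1-\varepsilon)\log_2J-1\le I(U;Y^{N_A})
\le\sum_{j=1}^{N_A}I(U,Y^{j-1};Y_j)
\le\sum_{j=1}^{N_A}I(X_j;Y_j)\le N_A\Csh,
\]
where the third inequality holds because $(U,Y^{j-1})\to X_j\to Y_j$ is a Markov chain. Adding the same bound for Bob gives $(1-\varepsilon)(n-o(n))-2\le N\Csh$. If $\varepsilon\to0$, then $\limsup n/N\le\Csh$.
\end{proof}

\end{document}
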